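# The Cost of Disentangling Non-Commuting Augmentations via Subspace Rotational Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace rotational equivariance gives each augmentation family its own feature plane and trains the family to rotate that plane. Exact disentanglement is possible when the families act as independent shifts of the latent coordinates. However, common augmentations such as rotation and translation do not commute, and then the loss cannot vanish. We ask how small it can be. For the CRED objective of Liu and Zhou, we determine the optimum over all encoders and angle networks, with its exact leading constant, as the augmentation size $\varepsilon$ tends to zero. The answer is a convex problem built from the Lie brackets of the augmentations, and it has a phase transition. The relative error stays positive under CRED's restriction against wrap-around. It tends to zero exactly when the feature angle turns much more than $\log(1/\varepsilon)$ times faster than the augmentation parameter. For rotations of a three-dimensional object, we obtain the whole error curve in closed form. Normalizing two planes jointly removes the logarithm. We also determine the error exponent when the augmentations generate a Lie algebra without spanning it.

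## 1 Introduction

A disentangled representation lets each kind of variation act on a separate part of the feature space (Higgins et al., 2018). CRED (Liu & Zhou) pursues this goal by assigning a rotation plane to each augmentation family. Its objective asks the augmentation to rotate that plane by a learned angle, holds the feature radius near a target, and keeps the angle from vanishing.

The guarantees for CRED concern zero loss. For the basic construction, whose angles depend only on augmentation parameters, they require each family to shift one latent coordinate. Yet the same construction is applied on MNIST to scaling, rotation, shear, and translation, which do not commute. Qiu (2022) showed that non-commuting factors admit no exact disentanglement. This leaves a quantitative question: *what is the least loss that commuting feature rotations can achieve for augmentations that do not commute?*

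One might expect a fixed positive error determined by the commutators. That is correct only while the features turn slowly. Features that turn quickly can concentrate the inconsistency near thin sets around which their angle makes a full turn. These sets are the vortices of superconductivity, with the Lie brackets playing the role of the magnetic field.

Our contributions are the following:

- We determine the optimal CRED loss to leading order, with the angle network included in the optimization (Proposition 1).
- We reduce the answer to a finite-dimensional problem for Lie groups and solve it for $\mathrm{SO}(3)$ (Proposition 2).
- We show that three of CRED's structural metrics can approach perfect values when no disentangled representation exists (Corollary 1).
- We show that a joint radius penalty on $k\ge2$ planes removes the logarithmic cost, and determine the optimum within a factor $1+1/(2k-2)$ (Proposition 3).
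- We identify the shortest bracket relation as the quantity governing the error exponent (Proposition 4).

## 2 Related Work

The closest result on disentanglement is the commutativity criterion of Qiu (2022). Higgins et al. (2018) discuss the obstruction for three-dimensional rotations, and Bouchacourt et al. (2021) exhibit topological obstructions. Wang et al. (2023) bound the prediction error of exactly equivariant models under mismatched symmetry. Chen et al. (2026) bound a bracket residual for pose readouts from feature differences. These works do not determine the least attainable equivariance loss.

Our lower bound uses the vortex-ball method of Sandier (1998) and Jerrard (1999), and Jacobian estimates in the style of Jerrard & Soner (2002). Limits combining a quadratic term with total vorticity are known for Ginzburg–Landau energies in dimensions two and three (Jerrard & Soner, 2002; Sandier & Serfaty, 2007; Baldo et al., 2012). Up to a factor of two, the norm below is the mass norm that Baldo et al. proposed for higher dimensions. Solci (2023) treats nonlocal energies with bounded vorticity and no magnetic field. Our loss is nonlocal, its steps do not commute, its vorticity may diverge, and its angle function is unknown.

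Our upper bound combines Gaussian wave packets (Donaldson, 1996), their random superposition (Shiffman & Zelditch, 2002), and the rounding identity of Haagerup (1987). The constant in Proposition 3 and the exponent in Proposition 4 have spectral counterparts for magnetic Schrödinger operators (Helffer & Mohamed, 1996), where no pointwise radius is imposed.

## 3 Preliminaries

We consider one cluster with fixed assignment and identify observations with latents $z\sim p$ in a smooth manifold $\mathcal Z$. Family $j\in\{1,\dots,n\}$ is the flow of a smooth complete vector field $X_j$. An augmentation is
$$a_t=\exp(\varepsilon t_nX_n)\circ\cdots\circ\exp(\varepsilon t_1X_1),$$
where $t$ is uniform on $[-1,1]^n$ and independent of $z$.

**Objective.** Fix a family $m$. Divide its feature block by the target radius and regard it as a Borel map $\psi:\mathcal Z\to\mathbb C$. For a Borel angle function $g:[-1,1]\to\mathbb R$ and fixed $\lambda>0$, its loss is
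$$\mathcal L(\psi,g)=\mathbb E\big|\psi(a_tz)-e^{ig(t_m)}\psi(z)\big|^2+\lambda\,\mathbb E\big[(|\psi(z)|-1)^2+(|\psi(a_tz)|-1)^2\big].\tag{1}$$
CRED's equivariance and radius losses add up to the sum of (1) over planes, plus a nonnegative term for the residual coordinates. Our constructions have $|\psi|=1$, which allows that term to vanish. The planes can therefore be studied separately. We also allow $\psi:\mathcal Z\to\mathbb C^k$, representing $k$ planes with a common angle and one joint radius penalty.

**Winding rate.** CRED's remaining penalty concerns only the size of $g$. We treat each size separately, defining the *winding rate* $h>0$ by
$$\sigma^2:=\mathbb E|e^{ig(t_m)}-1|^2=h^2\varepsilon^2/3.$$
The linear function $g_c(t)=c\varepsilon t$ has $h\sim|c|$ as $c\varepsilon\to0$. Thus $h$ measures feature angle per unit of augmentation, and CRED's calibration against wrap-around keeps it bounded. A constant unit block has loss $\sigma^2$. The *optimal relative error* is
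$$\mathcal E_k(\varepsilon,h):=\inf\big\{\mathcal L(\psi,g)/\sigma^2:\ \psi:\mathcal Z\to\mathbb C^k,\ g\text{ has winding rate }h\big\}\le1.$$
All limits are taken with
$$\varepsilon\to0,\qquad \liminf h>0,\qquad h\varepsilon\to0.$$

**Assumption 1 (Spanning Augmentations).** *The $X_j$ form a basis of every tangent space, and $\mathcal Z$ carries the metric making them orthonormal. The data occupy the interior $\Omega$ of a compact connected $n$-dimensional submanifold, possibly with boundary and corners. The density of $p$ is smooth and positive on $\overline\Omega$.*

This assumption applies throughout, except in Proposition 4.

## 4 The Bracket Functional

### 4.1 The Obstruction

Define a one-form $\alpha$ by $\alpha(X_j)=\delta_{jm}$. Its integral along the augmentation path from $z$ to $a_tz$ is exactly $\varepsilon t_m$. Equivariance with $g_h$ therefore asks the feature angle to have differential $h\alpha$. The obstruction is
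$$d\alpha(X_j,X_l)=-\alpha([X_j,X_l]).$$
We identify two-forms with skew matrices in the frame $(X_j)$ and write $\|\cdot\|_1$ for the sum of singular values. The total obstruction is
$$N:=\int_\Omega\|d\alpha\|_1\,dp.$$
It is positive exactly when some bracket has an $X_m$ component somewhere in $\Omega$. For the two translations together with image-centered rotation, each translation plane has $N=2$.

### 4.2 The Variational Problem

A *test field* is a smooth skew-matrix field $\phi$, compactly supported in $\Omega$, with operator norm at most one. With $\langle\phi,B\rangle=\sum_{j,l}\phi_{jl}B_{jl}$, set
$$\mathrm{TV}(v):=\sup_\phi\int\langle\phi,dv\rangle\,dp$$
for square-integrable one-forms $v$, taking $dv$ in the sense of distributions. For smooth $v$, this equals $\int\|dv\|_1dp$. Define
$$\Phi(\tau):=\inf_v\Big\{\int_\Omega|v-\alpha|^2dp+\tau\,\mathrm{TV}(v)\Big\},\qquad \Phi(\infty):=\inf_{dv=0}\int_\Omega|v-\alpha|^2dp.\tag{2}$$
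This is total-variation denoising (Rudin et al., 1992) applied to $\alpha$. The form $hv$ represents the locally averaged gradient of the feature angle. The first term charges its mismatch with the requested rotation, and the second charges vortices.

## 5 Theoretical Results

All proofs are in Appendix A. We write
$$\Lambda:=\frac12\log\frac1{h\varepsilon^2},\qquad \tau:=\frac{\Lambda}{2h}.$$

### 5.1 Optimal Equivariance Error

**Proposition 1 (Optimal Error).** *Suppose $N>0$. Then $\mathcal E_1\ge(1-o(1))\Phi(\tau)$. If $h\to\infty$ or $H^1(\Omega;\mathbb R)=0$, then*
$$\mathcal E_1(\varepsilon,h)=(1+o(1))\,\Phi\!\left(\frac1{4h}\log\frac1{h\varepsilon^2}\right).\tag{3}$$

The radius weight $\lambda$ and the order of composition do not affect this leading term. Formula (3) contains three regimes.

| Winding rate | Optimal relative error |
|---|---|
| $h\ll\log(1/\varepsilon)$ | tends to $\Phi(\infty)>0$ |
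| $h\sim\kappa\log(1/\varepsilon)$ | tends to $\Phi(1/(2\kappa))>0$ |
| $h\gg\log(1/\varepsilon)$ | asymptotic to $\frac N{4h}\log\frac1{h\varepsilon^2}$, which tends to $0$ |

The last regime affects how CRED's metrics should be read. Its score $\rho_f$ is the mean squared equivariance residual divided by the mean squared feature change, with both means taken here over $(z,t)$. Let $s_j^{(l)}$ be the share of coordinate $l$ in the mean squared change under family $j$ alone. Mean Overlap averages $\sum_l\min(s_j^{(l)},s_{j'}^{(l)})$ over $j\ne j'$, and Mean Domination is $n^{-1}\sum_l\max_js_j^{(l)}$.

**Corollary 1 (Perfect Scores without Commutativity).** *For any spanning families and $h\gg\log(1/\varepsilon)$, there are encoders with exact block radii and linear angle functions for which $\rho_f\to0$, Mean Overlap $\to0$, and Mean Domination $\to1$.*

These scores alone therefore do not certify that the augmentations control separate latent coordinates.

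### 5.2 Augmentations from a Lie Group

**Proposition 2 (Finite-Dimensional Formula).** *Suppose $\Omega=\mathcal Z$ is compact without boundary, the flows preserve $p$, and the real span of the $X_j$ is a Lie algebra $\mathfrak g$. Then*
$$\Phi(\tau)=\min_{\xi\in\mathfrak g^*}\Big\{\sum_j(\xi(X_j)-\delta_{jm})^2+\tau\big\|\big(\xi([X_j,X_l])\big)_{jl}\big\|_1\Big\}.$$
*In particular, for uniform poses in $\mathrm{SO}(3)$ and unit-speed rotations about three orthogonal axes,*
$$\mathcal E_1=(1+o(1))\big(1-(1-\tau)_+^2\big).$$

For three-dimensional pose, no encoder improves on a constant block at leading order until $h$ reaches $\frac12\log(1/\varepsilon)$. Improvement begins immediately above that threshold.

### 5.3 Joint Normalization

Adding planes with separate radius penalties only adds copies of (1). Sharing the penalty changes the order of the error.

**Proposition 3 (Removing the Logarithm).** *Suppose $N>0$, $k\ge2$, and $h\to\infty$. Then*
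$$(1-o(1))\frac N{2h}\le\mathcal E_k(\varepsilon,h)\le(1+o(1))\,\frac{2k-1}{2k-2}\,\frac N{2h}.$$

Intuitively, a second plane can carry the radius where the first has a vortex. With two planes, the error tends to zero however slowly $h$ diverges.

### 5.4 Fewer Augmentations than Latent Dimensions

Non-commuting families can reach directions outside their span. Let $\mathcal Z=\Pi\backslash G$ be a compact quotient of a connected Lie group by a discrete subgroup, with invariant probability $p$. Let the $X_j$ be linearly independent left-invariant fields generating its Lie algebra. The *depth* of family $m$ is the least $r\ge2$ such that $X_m$ lies in the span of the other $X_j$ and the iterated brackets of lengths $2,\dots,r$.

**Proposition 4 (Bracket Depth).** *Suppose family $m$ has finite depth $r$ and $h\to\infty$. Then $\mathcal E_k\asymp h^{-2+2/r}$ for each fixed $k\ge2$, and*
$$C^{-1}h^{-2+2/r}\le\mathcal E_1\le Ch^{-2+2/r}\log(1/\varepsilon).$$

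On $\mathrm{SO}(3)$, three axes give $r=2$ and two axes give $r=3$. Dropping one axis improves the jointly normalized error from $h^{-1}$ to $h^{-4/3}$, although every pose remains reachable.

## 6 Limitations and Future Directions

The results are asymptotic statements about population losses and unrestricted encoders. They do not show that gradient training finds the optimum, and we report no experiments. They assume smooth augmentations and data spread over the latent directions, so they do not directly predict the scores reported on MNIST. Sample-dependent angle networks, as in CRED's anchored extension, are outside the model.

Two gaps remain: the exact constant for finite $k\ge2$, and the logarithmic factor for a single plane at depth $r\ge3$.

## 7 Conclusion

The least error of subspace rotational equivariance is determined by the Lie brackets of the augmentations and the winding rate of the features. For non-commuting families, vanishing relative error requires unbounded winding. Normalizing each plane separately adds a logarithmic cost, which joint normalization removes.

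## References

S. Baldo, R. L. Jerrard, G. Orlandi, and H. M. Soner. Convergence of Ginzburg–Landau functionals in three-dimensional superconductivity. *Arch. Ration. Mech. Anal.*, 205, 2012.

D. Bouchacourt, M. Ibrahim, and S. Deny. Addressing the topological defects of disentanglement via distributed operators. arXiv:2102.05623, 2021.

C. Chen et al. SeeSE3: Emergence of 3D space in vision features. arXiv:2607.14228, 2026.

S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.*, 44, 1996.

U. Haagerup. A new upper bound for the complex Grothendieck constant. *Israel J. Math.*, 60, 1987.

B. Helffer and A. Mohamed. Semiclassical analysis for the ground state energy of a Schrödinger operator with magnetic wells. *J. Funct. Anal.*, 138, 1996.

I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 30, 1999.

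R. L. Jerrard and H. M. Soner. Limiting behavior of the Ginzburg–Landau functional. *J. Funct. Anal.*, 192, 2002.

J. Liu and Z. Zhou. Self-supervised disentanglement via cluster-dependent subspace rotational equivariance. Manuscript.

D. Morbidelli. Fractional Sobolev norms and structure of Carnot–Carathéodory balls for Hörmander vector fields. *Studia Math.*, 139, 2000.

A. Nagel, E. M. Stein, and S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.*, 155, 1985.

F. Qiu. Commutativity and disentanglement from the manifold perspective. arXiv:2210.07857, 2022.

L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60, 1992.

E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 152, 1998.

E. Sandier and S. Serfaty. *Vortices in the Magnetic Ginzburg–Landau Model*. Birkhäuser, 2007.

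B. Shiffman and S. Zelditch. Asymptotics of almost holomorphic sections of ample line bundles on symplectic manifolds. *J. Reine Angew. Math.*, 544, 2002.

M. Solci. Nonlocal-interaction vortices. arXiv:2302.06526, 2023.

D. Wang et al. A general theory of correct, incorrect, and extrinsic equivariance. arXiv:2303.04745, 2023.

**Appendix guide.** Appendix A.1 gives preliminaries. Appendices A.2 and A.3 prepare the lower bounds, and A.4 constructs the encoders. Appendices A.5–A.8 prove the four propositions in order.

## A Theoretical Analysis and Proofs

### A.1 Preliminaries

**Lemma 1.** *(a) If $\mathrm{TV}(v)<\infty$, there are forms $v_\delta$, smooth near $\overline\Omega$, with $v_\delta\to v$ in $L^2(\Omega)$ and $\limsup\mathrm{TV}(v_\delta)\le\mathrm{TV}(v)$. They are closed if $v$ is.*

*(b) If $N>0$, then $\Phi$ is concave and nondecreasing, with $0<\Phi(\tau)\le\min(1,N\tau)$ for $\tau>0$. Moreover, $\Phi(\tau)/\tau\to N$ as $\tau\to0$, and $\Phi(\tau)\to\Phi(\infty)$ as $\tau\to\infty$.*

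*Proof.* (a) Pull $v$ back by the time-$\delta$ flow of an inward-pointing vector field. This defines it near $\overline\Omega$. Then average its pullbacks by $\exp(s_nX_n)\circ\cdots\circ\exp(s_1X_1)$ against a smooth density in $s$ with sufficiently small support. The result is smooth because $s$ gives local coordinates. Pullbacks commute with $d$, and these maps distort norms and $p$ by factors $1+o(1)$.

(b) Concavity and monotonicity follow from (2). The upper bounds use $v=0$ and $v=\alpha$. Since TV is weakly lower semicontinuous, minimizers exist, and $N>0$ gives positivity. As $\tau\to0$, minimizers converge to $\alpha$ in $L^2$. As $\tau\to\infty$, they are bounded in $L^2$ with $\mathrm{TV}\le1/\tau$, so their weak limit points are closed. Lower semicontinuity gives both limits. □

Concavity implies $\Phi(\tau')/\Phi(\tau)\to1$ whenever $\tau'/\tau\to1$. In upper bounds we may therefore ignore the difference between the slope of a linear angle function and its winding rate.

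**Setup for lower bounds.** Projection onto the unit ball is 1-Lipschitz and commutes with rotations, so it does not increase (1). We assume $|\psi|\le1$. For a slope $c$ with $|c|\varepsilon\le1$, write
$$\Delta(z,t)=e^{-ic\varepsilon t_m}\psi(a_tz)-\psi(z),\qquad \ell(z)=\mathbb E_t|\Delta(z,t)|^2,\qquad M=\int\ell\,dp.$$
Fix a compact $K\subset\Omega$. Uniformly for bounded $s$ and all $f\ge0$, change of variables gives
$$\int_Kf(a_sz)\,dp\le(1+o(1))\int_\Omega f\,dp.\tag{4}$$

For $z\in K$, put $F(s)=F_z(s)=e^{-ic\varepsilon s_m}\psi(a_sz)$. Since $s\mapsto a_sz$ is a chart, $a_ta_sz=a_{\Gamma(s,t)}z$, where $\Gamma(s,t)=s+t+O(\varepsilon)$ in $C^2$ on bounded sets. Hence
$$F(\Gamma(s,t))-F(s)=e^{-ic\varepsilon s_m}\Delta(a_sz,t)+O(|c|\varepsilon^2).\tag{5}$$
For an integer $R\ge1$, let $V_R(z)$ be the variance of $F_z$ on $Q_R=[-R,R]^n$. For small $\varepsilon$,
$$\int_KV_R\,dp\le CR^2M+C_Rc^2\varepsilon^4,\tag{6}$$
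with $C$ independent of $R$. Indeed, for fixed $s$, the density of $\Gamma(s,t)$ is at least $2^{-n-1}$ on $s+Q_{1/2}$. Divide $Q_R$ into cubes of side $1/4$. Equation (5) controls the variance within each cube and the difference between the means of adjacent cubes. The grid Poincaré inequality, whose constant is $O(R^2)$, and (4) give (6).

### A.2 Reduction to Linear Angles and Smooth Features

**Lemma 2 (Linear angles).** *Suppose $\mathcal L(\psi,g)\le\sigma^2$. There are $c\in\mathbb R$ and $\nu\ge0$ with $c^2\varepsilon^2/3+\nu^2=(1+o(1))\sigma^2$ such that, for every $\delta>0$ and small $\varepsilon$,*
$$\mathcal L(\psi,g)\ge(1-\delta)\big(\mathcal L(\psi,g_c)+\nu^2\big)-C_\delta\varepsilon^2\sigma^2.$$

*Proof.* Set $\gamma=e^{i(g(t_m)-c\varepsilon t_m)}-1$, and choose $c$ to minimize $\nu^2=\mathbb E|\gamma|^2$ over $|c|\varepsilon\le1$. Then $\nu\le\sigma$. The triangle inequality gives $c\varepsilon=O(\sigma)$, so the minimum is interior and $\mathbb E[t_m\operatorname{Im}\gamma]=0$. Since $\operatorname{Re}\gamma=-|\gamma|^2/2$ and the $t_j$ are independent,
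$$|\mathbb E[t_j\gamma]|\le\nu^2/2\quad\text{for all }j.\tag{7}$$
Also $\sigma^2=\mathbb E|\gamma+1-e^{-ic\varepsilon t_m}|^2=\nu^2+c^2\varepsilon^2/3+O(\sigma^3)$.

The equivariance term of $\mathcal L(\psi,g)$ is $\mathbb E|\Delta-\gamma\psi(z)|^2$. Thus $\sqrt M\le2\sigma$, and
$$\mathcal L(\psi,g)=\mathcal L(\psi,g_c)+\nu^2\,\mathbb E|\psi(z)|^2-2\operatorname{Re}\int I\,dp,\qquad I(z):=\mathbb E_t\langle\gamma\psi(z),\Delta(z,t)\rangle.$$
The radius penalty gives $\mathbb E|\psi(z)|^2\to1$. It remains to bound the cross term.

Take a smooth probability density $b$ supported in $Q_R$, obtained by dilating a fixed one, with $R\ge2$. Set $\bar I(z)=\int b(s)I(a_sz)\,ds$. Changing variables expresses $\int_K\bar I\,dp$ as the integral of $I$ against a weight converging to $\mathbf 1_K$ in $L^2(p)$. Since $|I|\le\nu\sqrt\ell$,
$$\Big|\int I\,dp-\int_K\bar I\,dp\Big|\le\big(p(\Omega\setminus K)^{1/2}+o(1)\big)\nu\sqrt M.$$
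By (5),
$$\bar I(z)=\int b(s)\,\mathbb E_t\big\langle\gamma F(s),\,F(\Gamma(s,t))-F(s)\big\rangle\,ds+O_R(\nu|c|\varepsilon^2).$$
In the first argument, split $F(s)$ into its mean $\bar F$ on $Q_{2R}$ and the remainder. By Cauchy–Schwarz, the remainder contributes at most $C\nu V_{2R}$.

For fixed $t$, the image of $b$ under $\Gamma(\cdot,t)$ has density $b_t(s)=b(s-t)+O_R(\varepsilon)$. The mean contributes $\langle\bar F,\int J(F-\bar F)\rangle$, where $J=\mathbb E_t[\bar\gamma(b_t-b)]$ has integral zero. Taylor expansion and (7) give
$$|J|\le C\nu R^{-n-2}+C_R\nu(\nu+\varepsilon).$$
This contribution is therefore at most $\nu(CR^{-2}+o(1))\sqrt{V_{2R}}$. Using (6) and $M\to0$, we obtain
$$\Big|\int I\,dp\Big|\le\big(p(\Omega\setminus K)^{1/2}+C/R+o(1)\big)\nu\sqrt M+C_R\nu|c|\varepsilon^2.$$
Choose $K$ and then $R$ large, and apply Young's inequality with $c^2\varepsilon^4=O(\varepsilon^2\sigma^2)$. □

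**Lemma 3 (Smoothing).** *Let $\mathcal L=\mathcal L(\psi,g_h)$ and $D_j=X_j-ih\delta_{jm}$. There is a map $u$ with $|u|\le1$ such that, for each compact $K\subset\Omega$, each $\delta>0$, and small $\varepsilon$, it is $C^1$ near $K$, satisfies $|Du|\le C/\varepsilon$ there, and obeys*
$$\frac{\varepsilon^2}3\int_K|Du|^2dp\le(1+\delta)\mathcal L+C_\delta h^2\varepsilon^4,\qquad\int_K(1-|u|)^2dp\le C(\mathcal L+h^2\varepsilon^4).$$

*Proof.* Let $\beta_0=\frac12\mathbf 1_{[-1,1]}$ and $\beta_1(s)=\frac34(1-s^2)_+$, so that $-\beta_1'=3s\beta_0$. Put $b=(\beta_0*\beta_1)^{\otimes n}$ and $u(z)=\int b(s)F_z(s)\,ds$, with $c=h$. The kernel is $C^1$, so $u$ is $C^1$.

Let $W_j(s)=\partial_\rho\Gamma(\rho e_j,s)|_{\rho=0}$, which equals $e_j+O(\varepsilon)$ in $C^1$. Change variables in $e^{-ih\varepsilon\rho\delta_{jm}}u(a_{\rho e_j}z)$ and differentiate at $\rho=0$. This gives
$$\varepsilon D_ju=-\int\operatorname{div}(bW_j)F+O(h\varepsilon^2)=-\int(\partial_jb)F+O\big(\varepsilon\sqrt{V_3}+h\varepsilon^2\big),$$
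where we subtracted the mean of $F$ because a divergence integrates to zero. In particular, $|Du|\le C/\varepsilon$.

Let $b_j$ be the product density with factor $\beta_0$ in coordinate $j$ and $\beta_1$ elsewhere. Then
$$-\int(\partial_jb)F=3\int b_j(s)\,\mathbb E_t[t_jF(s+t)]\,ds.$$
Replacing $s+t$ by $\Gamma(s,t)$ costs $O(\sqrt{\varepsilon V_3})$. Indeed, the two signed kernels have mass zero, and their difference is $O(\varepsilon)$ outside a boundary layer of volume $O(\varepsilon)$, where it is bounded.

Set $y_j(z)=\sqrt3\,\mathbb E_t[t_j\Delta(z,t)]$. By (5),
$$\frac\varepsilon{\sqrt3}|D_ju(z)|\le\int b_j(s)|y_j(a_sz)|\,ds+C\big(\sqrt{\varepsilon V_3}+h\varepsilon^2\big).$$
Bessel's inequality gives $\sum_j|y_j|^2\le\ell$. Squaring and applying Jensen's inequality, (4), and (6) proves the first estimate. For the second, average the square of
$$1-|u(z)|\le|u(z)-F_z(s)|+1-|\psi(a_sz)|$$
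over $s\in Q_2$, and use (4) and (6). □

### A.3 The Cost of Vortices

We use the ball-growth theorem (Sandier, 1998; Jerrard, 1999; see Sandier & Serfaty, 2007, Chapter 4). *Given finitely many closed planar discs of total radius $r_0$ and $r_1>r_0$, there are finitely many disjoint closed discs of total radius at most $r_1$ covering them with the following property. If $B$ is a final disc and $U$ is a $C^1$ circle-valued map on $B$ minus the interiors of the initial discs, then the Dirichlet integral of $U$ there is at least $2\pi|\deg(U,\partial B)|\log(r_1/r_0)$.*

**Lemma 4 (Local estimate).** *Fix $\delta\in(0,\frac12)$, $C_0>0$, and $0\le\zeta\in C_c^\infty(B_1)$. Let $w:B_2\subset\mathbb R^n\to\mathbb C$ be $C^1$, with $|w|\le1$ and $|\nabla w|\le C_0/\eta$. Write*
$$L=\log(1/\eta),\qquad j(w)=\operatorname{Im}(\bar w\,dw),\qquad E=\int_{B_2}|\nabla w|^2+\eta^{-2}(1-|w|)^2.$$
*For small $\eta$ and every constant skew matrix $\phi$ of operator norm at most one,*
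$$\int_{\{|\nabla w|>L^6\}}\zeta|\nabla w|^2\ge(1-\delta)^3\frac L2\Big|\int\zeta\langle\phi,dj(w)\rangle\Big|-C(1+L^{-1/2}E).$$

*Proof.* Integration by parts bounds the integral on the right by $C\sqrt E$. This settles the case $E>L^3$, so assume $E\le L^3$.

Put $\phi$ in real normal form. Then $\langle\phi,dj\rangle=2\sum_q\phi_q\,dj(e_{2q-1},e_{2q})$, with $|\phi_q|\le1$ and orthonormal $e_l$. These planes use disjoint components of $\nabla w$. It suffices to prove the inequality for one plane, with only the derivatives along that plane in the left integrand.

Slice parallel to this plane. Slices carrying energy above $L^{10}$ have transverse measure at most $L^{-7}$. After integration by parts, they contribute at most $CL^{-7/2}\sqrt E\le CL^{-2}$ to $\int\zeta\,dj$.

Consider any other slice. Each point of $\{|w|\le1-\delta\}\cap\overline B_{3/2}$ has a disc of radius comparable to $\eta$ carrying a fixed positive amount of potential energy. A maximal $\eta$-separated subset therefore has at most $CL^{10}$ points. Cover the set by discs of radius $2\eta$ at these points, and apply ball growth with $r_1=L^{-20}$. Each final disc $B$ meeting $\operatorname{supp}\zeta$ lies in $B_{3/2}$. Writing $d_B$ for the degree of $w/|w|$ on its boundary,
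$$\int_B|\nabla_{\rm slice}w|^2\ge(1-\delta)^2\,2\pi|d_B|(L-C\log L).$$

Let $\tilde w=w/\max(|w|,1-\delta)$. Then $|j(\tilde w)-j(w)|\le C(1-|w|)|\nabla w|$, whose integral on the slice is at most $C\eta L^{10}$. On $\operatorname{supp}\zeta$, the Jacobian $dj(\tilde w)$ vanishes outside the discs. It is bounded by $C|\nabla w|^2$ and integrates to $2\pi d_B$ on $B$. Since $\zeta$ varies by $O(L^{-20})$ on each disc,
$$\int_{\rm slice}\zeta\,dj(w)=2\pi\sum_B\zeta(x_B)d_B+O(L^{-10}),$$
where $x_B$ is the center. Finally, the part of the discs where $|\nabla w|\le L^6$ has Dirichlet integral at most $\pi L^{-28}$. Combining these estimates and integrating over slices proves the lemma. □

**Lemma 5 (Global estimate).** *Let $k=1$ and $\mathcal L(\psi,g_h)\le C\sigma^2\min(1,\tau)$. With $u$ from Lemma 3, define*
$$v_\varepsilon=\alpha+h^{-1}\operatorname{Im}(\bar uDu),\qquad S=\{|Du|>\sqrt h\,\Lambda^5\}.$$
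*Along a subsequence, $v_\varepsilon$ converges weakly in $L^2_{\rm loc}$ to some $v\in L^2(\Omega)$. For compact $K\subset\Omega$ and test fields $\phi$ supported in its interior,*
$$\liminf\frac1{h^2}\int_{K\setminus S}|Du|^2dp\ge\int_K|v-\alpha|^2dp,\tag{8}$$
$$\liminf\frac1{h^2\tau}\int_{K\cap S}|Du|^2dp\ge\int\langle\phi,dv\rangle\,dp.\tag{9}$$

*Proof.* Lemma 3 gives
$$\int_K\big(|Du|^2+\varepsilon^{-2}(1-|u|)^2\big)dp\le Ch^2\min(1,\tau).\tag{10}$$
For the gradient term, the limiting bound is independent of $K$. This gives $v$ by a diagonal argument. Since $h^2\tau=h\Lambda/2$, we have $p(K\cap S)\le C\Lambda^{-9}$. Thus $(v_\varepsilon-\alpha)\mathbf 1_{S^c}$ also converges weakly to $v-\alpha$, proving (8).

For (9), take a smooth partition of unity on $\operatorname{supp}\phi$, supported in the interior of $K$ and with sum at most one. Choose it so that each member $\chi$ lies in a chart whose metric is within a factor $1+\delta$ of Euclidean. In that chart, define $\tilde\phi$ by $\chi\langle\phi,B\rangle dp=\langle\tilde\phi,B\rangle dx$ for two-forms $B$. Then $\|\tilde\phi\|_{\rm op}dx\le(1+C\delta)\chi\,dp$.

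Put $\varrho=(h\sqrt\Lambda)^{-1/2}$ and $\eta=\varepsilon/\varrho$, so that $\varrho\to0$ and $L=\log(1/\eta)\sim\Lambda$. At a center $x$, set
$$w(y)=e^{-ih\varrho\,\alpha_x\cdot y}u(x+\varrho y),\qquad A(y)=h\varrho(\alpha_{x+\varrho y}-\alpha_x)=O(1).$$
Then $|\nabla w-iAw|=\varrho|Du|$ in the Euclidean norm. Where $|\nabla w|>L^6$, we have $x+\varrho y\in S$ and $|\nabla w|=(1+o(1))\varrho|Du|$. The pullback of $h\,dv_\varepsilon$ is
$$dj(w)+d\big(A(1-|w|^2)\big).$$
Tested against $\zeta$, the last term is $O(\eta\sqrt E)$, which the error in Lemma 4 absorbs.

Choose $\zeta$ with integral one, and let $\zeta_\varrho$ be its normalized dilation. Apply Lemma 4 in the direction of $\tilde\phi(x)$, multiply by $\varrho^{-2}\|\tilde\phi(x)\|_{\rm op}$, and integrate over $x$. By (10),
$$\int_S(\|\tilde\phi\|_{\rm op}*\zeta_\varrho)|Du|^2dx\ge(1-C\delta)\frac{h\Lambda}2\Big|\int\langle\tilde\phi*\zeta_\varrho,dv_\varepsilon\rangle dx\Big|-C_\delta h\sqrt\Lambda.$$
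The weight on the left converges uniformly, and $\tilde\phi*\zeta_\varrho\to\tilde\phi$ in $C^1$. Divide by $h\Lambda/2$, pass to the limit, sum over $\chi$, and let $\delta\to0$. □

### A.4 Construction of Encoders

We first construct features in a Hilbert space and then project them randomly.

**Lemma 6 (Wave packets).** *Let $v$ be smooth near $\overline\Omega$, let $D_j^v=X_j-ihv(X_j)$, and fix $\delta>0$. For large $h$, there is a smooth map $\Psi$ from a fixed neighborhood of $\overline\Omega$ to the unit sphere of $L^2(\mathcal Z)$ with*
$$\sum_j\|D_j^v\Psi(z)\|^2\le\frac h2\big(\|dv(z)\|_1+\delta\big),\qquad\|D_l^vD_j^v\Psi(z)\|\le Ch.$$

*Proof.* Write $B=dv$ and $Q=(B^\top B+(\delta/2n)^2I)^{1/2}$. For nearby $z,y$, define $s$ by $z=\exp(\sum_js_jX_j)y$. Let $P(z,y)$ be the integral of $v$ along this flow line. With a fixed cutoff $\chi$ equal to one near zero, put
$$\tilde\Psi(z)(y)=\chi(s)\exp\big(ihP(z,y)-\tfrac h4s^\top Q(y)s\big).$$
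We have $X_js_l=\delta_{jl}+O(|s|)$. The radial homotopy formula in the coordinates $s$ gives
$$(v-d_zP)(X_j)=\tfrac12(B(y)^\top s)_j+O(|s|^2).$$
Up to exponentially small cutoff terms,
$$D_j^v\tilde\Psi=-\tfrac h2\big[(Qs)_j+i(B^\top s)_j+O(|s|^2)\big]\tilde\Psi.$$
Under the probability density proportional to $|\tilde\Psi(z)|^2$, the vector $\sqrt h\,s$ converges to $\mathcal N(0,Q(z)^{-1})$ with all moments, uniformly in $z$. Therefore
$$\frac{\sum_j\|D_j^v\tilde\Psi\|^2}{\|\tilde\Psi\|^2}=\frac h4\operatorname{tr}\big(Q+B^\top BQ^{-1}\big)+o(h)\le\frac h2\operatorname{tr}Q+o(h),$$
and $\operatorname{tr}Q\le\|B\|_1+\delta/2$. Second derivatives multiply $\tilde\Psi$ by $O(h+h^2|s|^2)$ and so have relative norm $O(h)$.

Take $\Psi=\tilde\Psi/\|\tilde\Psi\|$. Normalization removes the real radial component of each first derivative, preserving the first bound. The quotient rule gives the second. □

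**Lemma 7 (Gaussian rounding).** *Let $\mathsf G$ have $k$ independent coordinates, each a standard complex Gaussian linear process on a separable Hilbert space. Put $U(a)=\mathsf G(a)/|\mathsf G(a)|$. For unit vectors with $\|a-b\|\le\theta$, where $\theta$ is small, and for $\beta\in\mathbb R$,*
$$\mathbb E|e^{i\beta}U(b)-U(a)|^2\le\tfrac12\theta^2\log(\theta^{-2})+C\theta^2+(|\beta|+C\theta)^2\qquad(k=1),\tag{11}$$
$$\mathbb E|U(b)-U(a)|^2\le\frac{2k-1}{2k-2}(1+C\theta^2)\theta^2\qquad(k\ge2).\tag{12}$$

*Proof.* Let $k=1$ and $\rho=\langle a,b\rangle$. The identity of Haagerup (1987) states that
$$\mathbb E\big[\overline{U(a)}U(b)\big]=\rho\int_0^{\pi/2}\frac{\cos^2x\,dx}{\sqrt{1-|\rho|^2\sin^2x}}.$$
Put $q=1-|\rho|^2\le\theta^2$. The modulus of this expression is $H=(\mathbf E-q\mathbf K)/|\rho|$, where $\mathbf E,\mathbf K$ are the complete elliptic integrals of modulus $|\rho|$. The expansions $\mathbf E=1+\frac q4\log\frac1q+O(q)$ and $\mathbf K=\frac12\log\frac1q+O(1)$ give $H=1-\frac q4\log\frac1q+O(q)$. The left side of (11) equals
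$$2-2H\cos(\beta+\arg\rho)\le2(1-H)+(\beta+\arg\rho)^2,$$
and $|\arg\rho|\le C\theta$.

For $k\ge2$, join $a$ to $b$ by a unit-speed great-circle arc $\gamma$, of length at most $2\arcsin(\theta/2)$. Write $\gamma'=i\mu\gamma+\sqrt{1-\mu^2}\,\gamma^\perp$, with $\gamma^\perp$ a unit vector complex-orthogonal to $\gamma$. The vectors $\mathsf G(\gamma)$ and $\mathsf G(\gamma^\perp)$ are independent, and $\mathbb E|\mathsf G(\gamma)|^{-2}=1/(k-1)$. Differentiating the normalization removes one of $2k$ real directions, so
$$\mathbb E|U(\gamma)'|^2=\mu^2+(1-\mu^2)\frac{k-1/2}{k-1}\le\frac{2k-1}{2k-2}.$$
Almost surely $\mathsf G$ does not vanish on the arc. Integration and Cauchy–Schwarz give (12). □

### A.5 Proof of Proposition 1

It suffices to consider subsequences along which $\tau$ converges in $[0,\infty]$. Note that $\varepsilon^2=o(\Phi(\tau))$, because $\Phi(\tau)\ge\Phi(1)\min(1,\tau)$.

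**(i) Lower bound for linear angles.** By Lemma 1(b), we may assume the loss bound in Lemma 5. Lemma 3 gives
$$(1+\delta)\frac{\mathcal L(\psi,g_h)}{\sigma^2}\ge\frac1{h^2}\int_K|Du|^2dp-C_\delta\varepsilon^2.$$

If $\tau\to\tau_0\in(0,\infty)$, combine (8) and (9), exhaust $\Omega$, and take the supremum over $\phi$. The lower limit of the relative loss is at least $\int|v-\alpha|^2dp+\tau_0\mathrm{TV}(v)\ge\Phi(\tau_0)$.

If $\tau\to0$, then (10) forces $v=\alpha$, and (9) gives the lower bound $(1-o(1))N\tau$.

If $\tau\to\infty$, the left side of (9) is zero by (10). Thus $dv=0$, and (8) gives the lower limit $\Phi(\infty)$.

In every case the relative loss is at least $(1-o(1))\Phi(\tau)$. Negative slopes follow by conjugation.

**(ii) Lower bound for arbitrary angles.** We may assume $\mathcal L\le\sigma^2$ and apply Lemma 2. Pass to a subsequence on which $\kappa=|c|/h$ converges, and recall that $\kappa^2+\nu^2/\sigma^2\to1$. If $\kappa\to0$, the relative loss has lower limit at least $1\ge\Phi(\tau)$. Otherwise, (i) applies at slope $c$, whose value of $\tau$ is at least $(1-o(1))$ times that at slope $h$. Hence
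$$\frac{\mathcal L(\psi,g)}{\sigma^2}\ge(1-\delta-o(1))\Big(\kappa^2\Phi(\tau)+\frac{\nu^2}{\sigma^2}\Big)-C_\delta\varepsilon^2\ge(1-\delta-o(1))\Phi(\tau).$$
Let $\delta\to0$.

**(iii) Upper bound for bounded $\tau$.** Here $h\to\infty$. Fix a smooth $v$, take $\Psi$ from Lemma 6, and set $\psi=U\circ\Psi$. Expansion of $\mathsf G$ in an orthonormal basis gives a jointly measurable version with $|\psi|=1$. With integrals taken along the augmentation path, put
$$a=\Psi(z),\qquad b=e^{-ih\int v}\,\Psi(a_tz),\qquad\beta=h\int(v-\alpha).$$
The squared equivariance residual for $g_h$ is $|e^{i\beta}U(b)-U(a)|^2$. Lemma 6 gives $b-a=\varepsilon\sum_jt_jD_j^v\Psi(z)+O(h\varepsilon^2)$. Thus $\theta=\|b-a\|$ satisfies $\theta^2\le Ch\varepsilon^2$, and
$$\mathbb E_t\theta^2\le\frac{h\varepsilon^2}6\big(\|dv(z)\|_1+\delta+o(1)\big),\qquad\mathbb E_t\beta^2=\sigma^2\big(|v-\alpha|^2(z)+O(\varepsilon)\big).\tag{13}$$
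Moreover, $\frac12\theta^2\log(\theta^{-2})\le\Lambda\theta^2+Ch\varepsilon^2$. By (11), the expected relative loss is at most
$$\int|v-\alpha|^2dp+\tau\big(\mathrm{TV}(v)+\delta+o(1)\big)+o(1).$$
Some realization attains this bound. Lemma 1(a) completes the case $\tau\to\tau_0>0$.

If $\tau\to0$, choose $v=\alpha$. Then $\beta=0$, so the final error is $O(1/h)=o(\tau)$. The bound becomes $(N+\delta+o(1))\tau$, as required.

**(iv) Upper bound for $\tau\to\infty$.** By Lemma 1(a), choose a closed $v$ nearly attaining $\Phi(\infty)$ and smooth on a neighborhood of $\overline\Omega$ diffeomorphic to $\Omega$. Fix closed forms with periods in $2\pi\mathbb Z$ that represent a basis of its first cohomology. Subtracting a bounded combination of them from $hv$ produces a form $v'$ with all periods in $2\pi\mathbb Z$. No correction is needed if $H^1(\Omega;\mathbb R)=0$. Under either hypothesis, $v'/h\to v$ in $C^1$ near $\overline\Omega$. The encoder $\psi=\exp(i\int v')$ is well defined and has relative loss $\int|v-\alpha|^2dp+o(1)$. □

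*Proof of Corollary 1.* Use (iii) in each plane with its own $v=\alpha$. For every fixed $t$, the expected squared residual is $O(h\varepsilon^2\Lambda)=o(\sigma^2)$. Choose a realization for which the sum of the mean squared residuals, over all planes and over both composite and single-family augmentations, is $o(\sigma^2)$. Under composite augmentations, each block changes by $(1+o(1))\sigma^2$ in mean square, so $\rho_f\to0$. Under family $j$ alone, block $j$ changes by $(1+o(1))\sigma^2$ and the others by $o(\sigma^2)$. Thus $s_j$ puts mass $1-o(1)$ on plane $j$, which gives the other two limits. □

### A.6 Proof of Proposition 2

Given $v$, define $\xi(X)=\int v(X)\,dp$ for $X\in\mathfrak g$. Since the flows preserve $p$, derivatives along them integrate to zero. Hence
$$\int dv(X_j,X_l)\,dp=-\xi([X_j,X_l]).$$
Jensen's inequality and constant test fields show that the stated minimum is a lower bound. Forms with constant coefficients in the frame attain it.

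For $\mathrm{SO}(3)$, the bracket matrix has singular values $|\xi|,|\xi|,0$. The function $|\xi-e_m|^2+2\tau|\xi|$ is minimized at $\xi=(1-\tau)_+e_m$, with value $1-(1-\tau)_+^2$. Since $H^1(\mathrm{SO}(3);\mathbb R)=0$, Proposition 1 applies. □

### A.7 Proof of Proposition 3

For the upper bound, use the construction in A.5(iii) with $v=\alpha$ and $k$ Gaussian coordinates. Equations (12) and (13) give the claim.

For the lower bound, we may assume $\mathcal L\le C\sigma^2/h$. Lemma 2 then gives $\nu=o(\sigma)$ and $|c|\sim h$. Since $\varepsilon^2=o(1/h)$, it suffices to treat $g_h$. Take $u$ from Lemma 3. On compact sets, $\int|Du|^2dp=O(h)$ and $|u|\to1$ in $L^2$.

The current $J=\operatorname{Im}\langle u,Du\rangle$ satisfies, in distributions,
$$dJ(X_j,X_l)+h|u|^2d\alpha(X_j,X_l)=2\operatorname{Im}\langle D_ju,D_lu\rangle.$$
For a test field $\phi$, the matrix $i\phi$ is Hermitian with norm at most one. Pairing with $\phi$ gives
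$$2\int_{\operatorname{supp}\phi}|Du|^2dp\ge h\int|u|^2\langle\phi,d\alpha\rangle dp+\int\langle\phi,dJ\rangle dp.$$
The last integral is $O(\sqrt h)$ by integration by parts. Lemma 3 and the supremum over $\phi$ yield $\liminf h\mathcal L/\sigma^2\ge N/2$. □

### A.8 Proof of Proposition 4

We use the following form of the ball–box theorem (Nagel et al., 1985; Morbidelli, 2000). *Suppose left-invariant fields $\tilde X_j$ generate the Lie algebra of a Lie group, and $Y$ lies in the span of these fields and their brackets of length at most $r$. For small $|\theta|$, the element $\exp(\theta Y)$ is a product of a bounded number of factors $\exp(s\tilde X_j)$, each with $|s|\le C|\theta|^{1/r}$.*

**(i) Lower bound.** We may assume $|\psi|\le1$ and $\mathcal L\le c_0\sigma^2$ for a small fixed $c_0$. The radius penalty gives $\|\psi\|_{L^2(p)}\ge1/2$. Let $T_j(s)\psi=\psi\circ\exp(sX_j)$. For a unitary operator $A$, write $[A]=\|A\psi-\psi\|$. This quantity is subadditive under products and invariant under inversion. By (1),
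$$\mathbb E\big[e^{-ig(t_m)}T_1(\varepsilon t_1)\cdots T_n(\varepsilon t_n)\big]^2\le\mathcal L.$$

If $m\ne1$, compare two products that differ only by independently resampling $t_1$. This gives $\mathbb E[T_1(\varepsilon(t_1-t_1'))]\le2\sqrt{\mathcal L}$. The difference $t_1-t_1'$ has density at least $1/4$ on $[-1,1]$. Writing $s=(s/2+y)+(s/2-y)$ and averaging over $|y|\le1/2$ gives
$$\sup_{|s|\le1}[T_1(\varepsilon s)]\le C\sqrt{\mathcal L}.$$
Remove this factor and repeat from both ends. We obtain the same bound for every $j\ne m$, together with $\mathbb E[e^{-ig(t_m)}T_m(\varepsilon t_m)]^2\le C\mathcal L$.

The spectral measure of $\psi$ for $T_m$ has mass at least $1/4$. Some frequency $c$ therefore satisfies $\mathbb E|e^{ic\varepsilon t_m}-e^{ig(t_m)}|^2\le C\mathcal L$. For small $c_0$, this forces $|c|\asymp h$. Set $A_j(s)=e^{-ics\delta_{jm}}T_j(s)$. The same averaging argument for $A_m$, followed by subadditivity, gives
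$$[A_j(s)]\le C(1+|s|/\varepsilon)\sqrt{\mathcal L}\qquad\text{for all }j,s.$$

On $G\times\mathbb R$, put $\tilde X_j=(X_j,\delta_{jm})$. Brackets of these fields have zero last coordinate. By the definition of depth, $(0,1)$ lies in the span of the fields and their brackets of length at most $r$. In particular, they generate $\mathfrak g\oplus\mathbb R$. Apply the ball–box theorem to $(e,\pi/c)$. The corresponding product of operators $A_j$ equals $-I$, so
$$1\le2\|\psi\|\le C(1+h^{-1/r}/\varepsilon)\sqrt{\mathcal L}.$$
Since $h\varepsilon\to0$, this gives $\mathcal L\ge C^{-1}\varepsilon^2h^{2/r}$.

**(ii) Upper bound.** By minimality of $r$, there is $\xi\in\mathfrak g^*$ with $\xi(X_j)=\delta_{jm}$ that vanishes on brackets of lengths $2,\dots,r-1$. Choose a basis $Y_l$ adapted to the filtration by bracket length, with weights $w_l$. Put $\varrho=h^{-1/r}$. For a fixed nonzero $\chi\in C_c^\infty(-1,1)$, define near the identity
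$$f(\exp Y)=e^{ih\xi(Y)}\prod_l\chi(y_l/\varrho^{w_l}),\qquad Y=\sum_ly_lY_l.$$
The derivative of $Y$ along $X_j$ is the convergent series
$$X_j+\tfrac12[Y,X_j]+\tfrac1{12}[Y,[Y,X_j]]+\cdots.$$
On the support of $f$, a bracket of total length $q$ in this series has coefficient $O(\varrho^{q-1})$. Consequently $X_jy_l=O(\varrho^{w_l-1})$ and $X_j\xi(Y)=\delta_{jm}+O(\varrho^{r-1})$. Therefore
$$\|(X_j-ih\delta_{jm})f\|_2\le C(\varrho^{-1}+h\varrho^{r-1})\|f\|_2=2Ch^{1/r}\|f\|_2.$$

By compactness, nearby $y,z\in\mathcal Z$ satisfy $z=y\gamma$ for a unique small $\gamma\in G$. Set $\Psi(z)(y)=f(\gamma)$, extended by zero. Since $G$ has a lattice, it is unimodular, so $\|\Psi(z)\|$ is constant and can be normalized to one. Integrating the derivative bound along an augmentation path gives
$$\|e^{-ih\varepsilon t_m}\Psi(a_tz)-\Psi(z)\|\le C\varepsilon h^{1/r}.$$
Lemma 7 with $\beta=0$ yields a unit-norm encoder with loss $O(\varepsilon^2h^{2/r})$ for $k\ge2$, and $O(\varepsilon^2h^{2/r}\log(1/\varepsilon))$ for $k=1$. Dividing by $\sigma^2$ completes the proof. □
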